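# A Short Proof of the Sandberg–Xu Theorem on Network Approximation of Input-Output Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandberg and Xu characterized the causal time-invariant discrete-time maps, defined on a ball of bounded inputs, that can be uniformly approximated by truncated linear filters from a "basic set" followed by an affine map and a lattice map. These are the maps that have approximately finite memory and whose output at each time depends continuously on the input. We give a short, self-contained proof of their theorem in its full generality. The approximating network is given by one max-min formula, and its error is estimated by two comparisons. No representation theorem, density theorem, or Lipschitz approximation is used.

## 1. Introduction

A common way to model a nonlinear system is to place all of its memory in a bank of linear filters and all of its nonlinearity in a static network. It is then natural to ask which systems can be modeled in this way, and which filters will serve. For example, Boyd and Chua [2] showed that time-invariant discrete-time systems with fading memory can be approximated by nonlinear moving averages. Sandberg [9], [10] obtained results of this kind for approximately-finite-memory maps. Sandberg and Xu [12, Theorem 1] then gave a necessary and sufficient condition for approximation when the static network uses lattice operations and the filters come from any prescribed basic set. Related criteria for the dynamical stage appear in [13], and constructive results in [15].

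The proof in [12] establishes a two-point interpolation property, of the kind required by Stone's lattice theorem [14]. The rest is referred to a general representation theorem [11, Theorem 5]. The most direct later argument we know is that of Hanson and Raginsky [5], who treat the sufficiency half for tapped delay lines and ReLU networks. They reduce the problem to the approximation of one function on a cube, considering early and late times separately. They then invoke a theorem of Hanin and Sellke [4], which is proved by an inductive construction on growing balls.

For a Lipschitz function $f$ on a cube there is a more explicit lattice approximation, namely the maximum of the pyramids $f(z)-\lambda\|x-z\|$ over the points $z$ of a grid. This is McShane's extension formula [8], and it is used in [1], [3], and [6]. If $f$ is only continuous, a further argument is needed. One must either approximate $f$ by a Lipschitz function first, or fit the slope $\lambda$ to $f$ and then fit the grid to $\lambda$.

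Here we combine the sample $f(z)$ with a pyramid by taking their *minimum* instead of their sum. For $|f|\le b$, a grid of spacing $\delta$, and the maximum norm, we use

$$\max_z\ \min\Big\{f(z),\ b\Big(3-\frac{4\|x-z\|}{\delta}\Big)\Big\}.$$

The pyramid now acts only as a gate, which passes $f(z)$ when $x$ is near $z$ and suppresses it when $x$ is far away. Its slope does not enter the error, so the further argument disappears. The reduction to the cube also becomes a single shift identity, valid at all times, and the basic set enters only through the inversion of one matrix. Together these give a proof of all parts of the theorem from elementary linear algebra and the standard facts about continuous functions on a cube.

The theorem is due to Sandberg and Xu, and the reduction to a finite window is an old idea [2], [5], [10]. Gating by a minimum and combining by a maximum is familiar from fuzzy control [7]. Our contribution is the proof assembled from these ideas.¹ The proofs are in the Appendix.

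¹ We know [11] only through its use in [12], and [13] and [15] only through their abstracts. None of the cited results is used in our proofs.

## 2. Approximation of discrete-time approximately finite-memory systems

### 2.1. Preliminaries.

We follow the notation of [12]. Let $\mathcal Z_+=\{0,1,\dots\}$ and $\mathbb N=\{1,2,\dots\}$, and let $X$ be the set of real sequences on $\mathcal Z_+$. *Every sequence is assigned the value zero at negative times.* Fix $r>0$, and put

$$U=\{u\in X: |u(n)|\le r \text{ for all } n\}.$$

For $\beta\in\mathcal Z_+$, the delay $T_\beta$ is given by $(T_\beta u)(n)=u(n-\beta)$. For $n\in\mathcal Z_+$ and $\alpha\in\mathbb N$, the sequence $W_{n,\alpha}u$ agrees with $u$ at times $n-\alpha,\dots,n$ and vanishes elsewhere. Both operations map $U$ into $U$.

A map $G:U\to X$ is *causal* if each $(Gu)(n)$ depends only on $u(0),\dots,u(n)$. It is *time invariant* if $GT_\beta u=T_\beta Gu$ for all $\beta$ and $u$. For maps into $X^p$ these terms apply componentwise. We write $G\in\mathcal A(U)$, and say that $G$ has *approximately finite memory*, if for each $\epsilon>0$ some $\alpha\in\mathbb N$ satisfies

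$$|(Gu)(n)-(GW_{n,\alpha}u)(n)|<\epsilon,\qquad u\in U,\ n\in\mathcal Z_+ .$$

Let $U_\alpha$ be the cube $[-r,r]^{\alpha+1}$, with coordinates indexed by $0,\dots,\alpha$ and with the maximum norm $\|\cdot\|$. For $v\in U_\alpha$, let $\bar v\in U$ be its extension by zeros, and set $G_\alpha v=(G\bar v)(\alpha)$.

A *lattice map* $L:\mathbb R^m\to\mathbb R$ is a fixed finite expression in the coordinates, formed with max and min. Such a map is continuous.

A nonempty set $K\subset X$ is *basic* if, for every $\alpha\in\mathbb N$, every sequence can be approximated arbitrarily well on $\{0,\dots,\alpha\}$ by finite linear combinations of members of $K$. Given $h_1,\dots,h_p\in K$, the associated filter bank $H:U\to X^p$ is

$$(Hu)_j(n)=\sum_{l=0}^n h_j(n-l)u(l),\qquad j=1,\dots,p .$$

### 2.2. Results concerning lattice networks.

**Theorem 1** (Sandberg and Xu [12]). *Let $K$ be a basic set, and let $G:U\to X$ be causal and time invariant. Then* (i) *and* (ii) *are equivalent, and* (i) *implies* (iii).

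(i) *For each $\epsilon>0$ one can find $\alpha,m,p\in\mathbb N$, a vector $c\in\mathbb R^m$, a real $m\times p$ matrix $A$, elements $h_1,\dots,h_p\in K$, and a lattice map $L:\mathbb R^m\to\mathbb R$ for which*

$$\big|(Gu)(n)-L[c+A(HW_{n,\alpha}u)(n)]\big|<\epsilon,\qquad u\in U,\ n\in\mathcal Z_+ .\tag{1}$$

(ii) *$G\in\mathcal A(U)$, and $G_a$ is continuous on $U_a$ for every $a\in\mathbb N$.*

(iii) *The map $M:U\to X^p$ given by $(Mu)(n)=(HW_{n,\alpha}u)(n)$ is causal and time invariant, and the Euclidean norm of $(Mu)(n)$ is bounded over $u\in U$ and $n\in\mathcal Z_+$.*

Because the proof is explicit, it also gives the size and the error of the network. Put

$$e_\alpha=\sup_{u\in U,\ n\in\mathcal Z_+}|(Gu)(n)-(GW_{n,\alpha}u)(n)|,$$

$$\omega_\alpha(\delta)=\sup\{|G_\alpha x-G_\alpha z| : x,z\in U_\alpha,\ \|x-z\|\le\delta\}.$$

**Corollary 1.** *Let $K$ and $G$ be as in Theorem 1, suppose that* (ii) *holds, and let $\alpha,N\in\mathbb N$. Then there is a network of the form in* (1)*, with*

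$$p=\alpha+1,\qquad m=(2\alpha+3)(2N+1)^{\alpha+1},$$

*whose uniform error is at most $e_\alpha+\omega_\alpha(r/N)$. Its input-output map is causal and time invariant.*

A bound of the same type for tapped delay lines and ReLU networks is given in [5].

## Appendix

### A.1. Proof of Theorem 1.

Given $\alpha$, write $[u]_n=(u(n-\alpha),\dots,u(n))\in U_\alpha$. Given also $h_1,\dots,h_p$, let $B$ be the matrix whose $j$th row is $(h_j(\alpha),\dots,h_j(0))$. Then for all $u\in U$ and $n\in\mathcal Z_+$,

$$(HW_{n,\alpha}u)(n)=B[u]_n,\qquad (GW_{n,\alpha}u)(n)=G_\alpha[u]_n .\tag{2}$$

The first identity is the definition of $H$. For the second, let $v=[u]_n$. We have $T_\alpha W_{n,\alpha}u=T_n\bar v$, since both sides equal $u(l-\alpha)$ at times $l=n,\dots,n+\alpha$ and vanish elsewhere. Time invariance gives $T_\alpha GW_{n,\alpha}u=T_nG\bar v$, and we evaluate this at time $n+\alpha$.

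**(ii) ⇒ (i).** Choose $\alpha$ with $e_\alpha<\epsilon/2$. Since $G_\alpha$ is uniformly continuous, there is a $\delta=r/N$, with $N\in\mathbb N$, for which $\omega:=\omega_\alpha(\delta)<\epsilon/2$. Let $b=\max|G_\alpha|$, and let $Z$ be the finite set of points of $U_\alpha$ whose coordinates are integer multiples of $\delta$. Define

$$\Phi(x)=\max_{z\in Z}\ \min\Big\{G_\alpha z,\ b\Big(3-\frac{4\|x-z\|}{\delta}\Big)\Big\}.\tag{3}$$

Fix $x\in U_\alpha$.

- Some $z\in Z$ has $\|x-z\|\le\delta/2$. For this $z$ the second entry of the minimum is at least $b$, so the minimum equals $G_\alpha z\ge G_\alpha x-\omega$.
- No minimum exceeds $G_\alpha x+\omega$. If $\|x-z\|<\delta$, the first entry is at most $G_\alpha x+\omega$. Otherwise the second entry is at most $-b\le G_\alpha x$.

Thus $|\Phi-G_\alpha|\le\omega$ on $U_\alpha$, and by (2),

$$|(Gu)(n)-\Phi([u]_n)|\le e_\alpha+\omega<\epsilon .\tag{4}$$

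It remains to recognize $\Phi([u]_n)$ as a network. In (3) the first entry is a constant. The second is the minimum of the affine functions

$$3b\pm\frac{4b}{\delta}\,\big(x(k)-z(k)\big),\qquad k=0,\dots,\alpha .$$

Hence $\Phi(x)=L(c+A_0x)$ for a lattice map $L$, a vector $c$, and a matrix $A_0$.

The restrictions of the members of $K$ to $\{0,\dots,\alpha\}$ span a dense subspace of $\mathbb R^{\alpha+1}$, and therefore the whole space. So we can choose $p=\alpha+1$ members of $K$ that make $B$ invertible. With $A=A_0B^{-1}$, the first identity in (2) turns (4) into (1).

**(i) ⇒ (ii).** Given $\epsilon>0$, take the data in (i), and let $F(x)=L(c+ABx)$. This function is continuous, and by (2), inequality (1) reads

$$|(Gu)(n)-F([u]_n)|<\epsilon,\qquad u\in U,\ n\in\mathcal Z_+ .\tag{5}$$

Replacing $u$ by $W_{n,\alpha}u$ does not change $[u]_n$. Hence $|(Gu)(n)-(GW_{n,\alpha}u)(n)|<2\epsilon$, and so $G\in\mathcal A(U)$.

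Next take $n=a$ and $u=\bar v$ in (5), where $v\in U_a$. This shows that $G_a$ is uniformly within $\epsilon$ of the continuous function $v\mapsto F([\bar v]_a)$. As $\epsilon$ is arbitrary, $G_a$ is continuous.

**(iii).** By (2), $(Mu)(n)=B[u]_n$. The vector $[u]_n$ depends only on $u(0),\dots,u(n)$ and lies in the bounded set $U_\alpha$. Moreover, $[T_\beta u]_n$ equals $[u]_{n-\beta}$ for $n\ge\beta$ and is zero for $n<\beta$. So $M$ is causal, bounded, and time invariant.² □

² The proof of (i) ⇒ (ii) uses nothing about $L$ except its continuity. It therefore also proves Theorem 2 of [12], in which the static network is an arbitrary continuous map.

### A.2. Proof of Corollary 1.

Use (3) with the given $\alpha$ and $N$. The error bound is the first inequality in (4). Each of the $(2N+1)^{\alpha+1}$ points of $Z$ contributes one constant and $2(\alpha+1)$ further affine functions, which gives the value of $m$.

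At $x=0$, the minimum in (3) belonging to $z=0$ equals $G_\alpha0$, and all the others are at most $-b$. Thus $\Phi(0)=G_\alpha0$. This value is zero, because time invariance gives $(G0)(\alpha)=(T_{\alpha+1}G0)(\alpha)=0$. The properties of $[u]_n$ noted in the proof of (iii) now show that the map with output $\Phi([u]_n)$ is causal and time invariant. □
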